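# EXACT RATES FOR LAGUERRE LEAST SQUARES ESTIMATION OF A SURVIVAL FUNCTION UNDER INTERVAL CENSORING CASE 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouaziz, Brunel and Comte estimate a survival function from interval censored data by least squares on the first $m$ Laguerre functions. For inspection times with bounded densities, they obtain an empirical quadratic risk of order at most $n^{-s/(s+1)}$ on Sobolev-Laguerre balls of index $s$. We determine how far this bound can be improved, for $s\ge1$ and in the worst case over large enough balls and over such inspection laws. It cannot be improved if $m$ is fixed in advance. If $m$ may depend on the data, the best rate is exactly $(n\log n)^{-(2s+1)/(2s+3)}$. A penalty built on leverages attains this rate adaptively, and no choice of $m$ does better, even one that knows the survival function. The minimax rate among all estimators is $n^{-2s/(2s+1)}$. We also find the exact rate when the inspection densities are bounded by a large enough multiple of $(1+x)^{-k}$; it is minimax if and only if $k\ge s$. The new penalty also gives the minimax rate for bounded, eventually nonincreasing densities. The upper bounds extend to the integrated risk after a monotone rearrangement.

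**MSC 2020 subject classification:** 62N02, 62G05, 62C20

**Keywords and phrases:** Interval censoring, Laguerre basis, leverage, lower bound, model selection, survival function.

## 1. Introduction

Consider i.i.d. nonnegative event times $X_1,\dots,X_n$ with survival function $S$. Under interval censoring case 2, subject $i$ is inspected at two times $0\le L_i<U_i$, and one records only these times and

$$Y_i=\mathbb 1_{X_i>L_i},\qquad Y_{n+i}=\mathbb 1_{X_i>U_i}.\tag{1}$$

The pairs $(L_i,U_i)$ are i.i.d., independent of the event times, and have marginal densities $f_L$ and $f_U$. We call their unknown law the *design*, and set $f=f_L+f_U$.

Likelihood methods for this model are studied in Groeneboom and Wellner (1992) and Groeneboom and Ketelaars (2011), and a histogram method in Birgé (1999). For a single inspection, Brunel and Comte (2009) and Plancade (2013) use least squares on compactly supported bases. Bouaziz, Brunel and Comte (2019), hereafter BBC, combine both inspections in one contrast. They use the Laguerre basis, so that no estimation interval has to be chosen. For bounded $f$ and $S$ of Sobolev-Laguerre regularity $s$, they bound the risk by a multiple of $m^{-s}+m/n$, which gives the rate $n^{-s/(s+1)}$.

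The same exponent appears in Comte and Genon-Catalot (2020a), with a matching lower bound. That bound concerns homoscedastic regression and classes defined through the design-weighted approximation error, so it does not settle the present problem. Two other results suggest room for improvement. Laguerre density estimators can have variance of order $\sqrt m/n$ (Comte and Genon-Catalot, 2018). In heteroscedastic regression, the variance is a trace rather than a multiple of $m/n$ (Comte and Genon-Catalot, 2020b). We know of no earlier determination of the worst-case risk of the BBC estimators.

The present work gives this risk. For $s\ge1$ and bounded $f$, with a large enough ball and with the empirical norm used in Proposition 3 of BBC, the following rates hold with matching upper and lower bounds.

| Estimators allowed | Best worst-case risk |
|---|---|
| Laguerre least squares, $m$ fixed in advance | $n^{-s/(s+1)}$ |
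| Laguerre least squares, $m$ chosen from the data | $(n\log n)^{-(2s+1)/(2s+3)}$ |
| All estimators | $n^{-2s/(2s+1)}$ |

The second line is the main result. For $s=2$, the three exponents are $2/3$, $5/7$ and $4/5$. We also identify the source of the gap between the last two lines. The gap closes if $f(x)=O(x^{-s})$, or if $f$ is eventually nonincreasing. Under a weaker polynomial tail bound, designs with a long hole cost a power of $n$.

The difficulty is that, for an arbitrary design, $m$ determines neither the bias nor the variance. We replace it by a weighted sum of leverages. This quantity bounds the variance from above. Our main tool shows that it also bounds the approximation power of the model from below, for every configuration of inspection times.

Section 2 introduces the estimators and this inequality. Section 3 presents the selection rule and the upper bounds. Section 4 contains the lower bounds and a discussion. All proofs are in Section 5.

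## 2. Definition and study of the estimators

**2.1. Projection spaces and notation.** The Laguerre functions

$$\ell_j(x)=\sqrt2\,P_j(2x)e^{-x},\qquad P_j(x)=\sum_{i=0}^j\binom ji\frac{(-x)^i}{i!},$$

form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$, whose norm is denoted by $\|\cdot\|$. The first $m$ of them span
$$\Sigma_m=\{P(x)e^{-x}:\deg P<m\}.$$

Write $Z=(Z_1,\dots,Z_{2n})=(L_1,\dots,L_n,U_1,\dots,U_n)$. These points are almost surely distinct. As in BBC, the empirical and integrated norms are

$$\|t\|_n^2=\frac1n\sum_{i=1}^{2n}t^2(Z_i),\qquad \|t\|_f^2=\int t^2f.$$

We write $\operatorname{dist}_n$ for the distance in $\|\cdot\|_n$ and $|\cdot|$ for the Euclidean norm. When convenient, a function is identified with the vector of its values at the $Z_i$.

For $1\le m\le 2n$, the estimator of BBC is

$$\widehat S_m=\arg\min_{t\in\Sigma_m}\|Y-t\|_n^2.\tag{2}$$

Its vector of fitted values is $H_mY$, where $H_m$ is an orthogonal projector of rank $m$ in $\mathbb R^{2n}$. The diagonal entries of $H_m$ are the *leverages*.

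**2.2. Regularity classes and designs.** Throughout, $s\ge1$. Let $\mathcal S(s,D)$ be the set of square-integrable survival functions on $\mathbb R^+$ such that
$$|S|_s^2:=\sum_{j\ge0}j^s\Big(\int S\ell_j\Big)^2\le D.$$
We show in Section 5.1 that they satisfy

$$S(x)\le C(1+x)^{-(s+1)/2}.\tag{3}$$

For $k\ge0$ and $B\ge1$, we use two classes of designs.

- $\mathcal G(k,B)$ is defined by $f(x)\le B(1+x)^{-k}$ for all $x$. The assumption of BBC is the case $k=0$.
- $\mathcal G^\downarrow(B)$ is defined by $f\le B$ and $f(y)\le Bf(x)$ whenever $B\le x\le y$. Every bounded, eventually nonincreasing $f$ satisfies this for some $B$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $s,D,k,B$ and on the penalty constant $\kappa$ introduced below.

**2.3. An effective dimension.** Let $\xi_i=Y_i-S(Z_i)$. By Pythagoras' theorem,

$$\|\widehat S_m-S\|_n^2=\operatorname{dist}_n^2(S,\Sigma_m)+\frac1n|H_m\xi|^2.\tag{4}$$

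Define
$$T_m=\sum_{i=1}^{2n}(H_m)_{ii}S(Z_i),\qquad V_m=\sum_{i=1}^{2n}\frac{(H_m)_{ii}}{1+Z_i}.$$
Given $Z$, each half of $\xi$ has independent centred coordinates, with variances at most $S(Z_i)$. With (3), this gives

$$\mathbb E(|H_m\xi|^2\mid Z)\le 2T_m\le CV_m.\tag{5}$$

The spaces are nested, so $0\le V_m-V_{m-1}\le1$, with $V_0=0$. The next result shows that a large value of $V_m$ forces good approximation.

**Proposition 1.** *Let $Z_1,\dots,Z_{2n}$ be any distinct nonnegative numbers, and let $1\le m<2n$. There is $t_m\in\Sigma_{m+1}$ with $\|t_m\|_n=1$ and $\max_{z\in\mathbb C,|z|\le b}|t_m(z)|=t_m(-b)$ for all $b>0$. Moreover, $G_m(b):=\log t_m(-b)$ satisfies, for all $b\ge1$ and $\lambda\ge1$,*

$$G_m(b)\ge (V_m-1)\log b,\qquad \operatorname{dist}_n(e^{-\lambda\,\cdot},\Sigma_m)\le e^{\lambda b-G_m(b)}.\tag{6}$$

The proof interpolates an exponential at the zeros of an orthogonal polynomial. This device comes from the analysis of Krylov methods (Saad, 1992). Sums of reciprocal zeros also serve as regularization parameters for conjugate gradients (Hanke, 1995). Here we connect such a sum with the variance term in (5).

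**2.4. Monotone version.** Given any estimator $\widehat S$, truncate its $2n$ fitted values to $[0,1]$. Assign them in decreasing order to the increasingly ordered $Z_i$. Let $\widetilde S$ be a nonincreasing $[0,1]$-valued step function with these values. This is the rearrangement of Chernozhukov et al. (2009), taken with respect to the empirical measure.

**Proposition 2.** *For every design, every survival function $S$ and $n\ge2$, we have $\|\widetilde S-S\|_n\le\|\widehat S-S\|_n$. Moreover, with an absolute constant $C$,*
$$\mathbb E\|\widetilde S-S\|_f^2\le2\,\mathbb E\|\widehat S-S\|_n^2+C\frac{\log n}{n}.$$

## 3. Model selection

The penalty of BBC is proportional to $m$, the sum of all leverages. We keep only the leverages of inspections at which the event has not yet occurred:

$$\hat m\in\arg\min_{1\le m\le2n}\Big\{\|Y-\widehat S_m\|_n^2+\kappa\frac{\widehat T_m}n\Big\},\qquad \widehat T_m=\sum_{i=1}^{2n}(H_m)_{ii}Y_i.\tag{7}$$

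This rule uses no knowledge of $S$ or of the design, and places no restriction on the Gram matrix. That penalties depending only on dimension can be suboptimal under heteroscedastic noise was shown by Arlot (2008).

**Proposition 3.** *Let $\kappa\ge12$. For every design and every survival function $S$,*
$$\mathbb E\big(\|\widehat S_{\hat m}-S\|_n^2\mid Z\big)\le2\min_{1\le m\le2n}\Big\{\operatorname{dist}_n^2(S,\Sigma_m)+\kappa\frac{T_m}n\Big\}+\frac{104\,(1+\log(16n))}{n}.$$

To state the rates, set

$$\gamma_1=1+(s+k)\Big(1-\frac1{2s}\Big),\qquad\gamma_2=s+\max(k,1),\qquad\gamma=\min(\gamma_1,\gamma_2),$$

$$\rho_n(s,k)=\begin{cases}(n\log n)^{-\gamma/(\gamma+1)}&\text{if }0\le k<s,\\ n^{-2s/(2s+1)}&\text{if }k\ge s.\end{cases}\tag{8}$$

For $k<s$ we have $3/2\le\gamma<2s$. For $k=0$ we have $\gamma=s+1/2$, so that $\rho_n(s,0)=(n\log n)^{-(2s+1)/(2s+3)}$.

**Theorem 1.** *Let $s\ge1$, $S\in\mathcal S(s,D)$, $\kappa\ge12$ and $n\ge2$. Then $\mathbb E\|\widehat S_{\hat m}-S\|_n^2$ and $\mathbb E\|\widetilde S_{\hat m}-S\|_f^2$ are both at most*

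*(i) $C\rho_n(s,k)$, if the design belongs to $\mathcal G(k,B)$;*

*(ii) $Cn^{-2s/(2s+1)}$, if the design belongs to $\mathcal G^\downarrow(B)$.*

## 4. Lower bounds

In this section, $s\ge1$, $B\ge6^k$ and $D\ge D_0(s)$, where $D_0(s)$ is a large enough constant. The symbol $\sup_{(k)}$ denotes the supremum over $S\in\mathcal S(s,D)$ and over designs in $\mathcal G(k,B)$.

**4.1. No choice of dimension does better.**

**Theorem 2.** *Let $0\le k<s$. For $n$ large enough,*
$$\sup\nolimits_{(k)}\ \mathbb E\Big[\min_{1\le m\le2n}\|\widehat S_m-S\|_n^2\Big]\ge c\,\rho_n(s,k).$$

The minimum is inside the expectation, so the bound covers dimensions chosen from both the data and $S$. In the examples, the first inspection is early, and some or all of the second inspections follow a long hole. Any model rich enough to fit the late part of $S$ also fits too much noise at the early inspections.

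The next two results give the other lines of the table in the introduction. The second is a benchmark obtained by standard methods.

**Proposition 4.** *We have $\min_{1\le m\le2n}\sup_{(0)}\mathbb E\|\widehat S_m-S\|_n^2\asymp n^{-s/(s+1)}$.*

**Proposition 5.** *For every $k\ge0$, we have $\inf_{\widehat S}\sup_{(k)}\mathbb E\|\widehat S-S\|_n^2\asymp n^{-2s/(2s+1)}$, where the infimum is over all estimators. The same holds for the norm $\|\cdot\|_f$, and for the class $\mathcal G^\downarrow(B)$ with $B\ge6$.*

Theorems 1 and 2 and Proposition 5 give the following conclusion.

**Corollary 1.** *For every $k\ge0$, with the infimum taken over all data-driven dimensions,*
$$\inf_{\check m}\ \sup\nolimits_{(k)}\ \mathbb E\|\widehat S_{\check m}-S\|_n^2\asymp\rho_n(s,k).$$
*Rule (7) attains this rate. It is the minimax rate if and only if $k\ge s$.*

**4.2. Discussion about rates.** Let $\widehat\Psi_m$ be the Gram matrix of $\ell_0,\dots,\ell_{m-1}$ for $\|\cdot\|_n$. BBC select only among stable models, defined by their condition (12), which implies $\|\widehat\Psi_m^{-1}\|_{\rm op}\le n$. Related stability conditions appear in Cohen et al. (2013) and Dussap (2023). On bounded designs, this restriction is costly.

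**Proposition 6.** *Fix a design with bounded support, such that $f$ is bounded away from zero on $[0,1]$. Let $\check m$ be a data-driven dimension for which either $\check m=1$ or $\|\widehat\Psi_{\check m}^{-1}\|_{\rm op}\le n$. Then, for large $n$ and with $c$ depending also on the design,*
$$\sup_{S\in\mathcal S(s,D)}\mathbb E\|\widehat S_{\check m}-S\|_n^2\ge c\Big(\frac{\log\log n}{\log n}\Big)^{2s}.$$
*The same holds for $\|\cdot\|_f$.*

All four simulation scenarios of BBC satisfy these assumptions, and they belong to $\mathcal G(s,B)$ for some $B$. In these scenarios, the worst-case risk of the BBC rule therefore decays at best logarithmically, while that of rule (7) is $O(n^{-2s/(2s+1)})$.

**Remark 1.** BBC observe that a hole between the supports of $L_1$ and $U_1$ causes no practical trouble for the Laguerre basis. Theorem 1(ii) confirms, at the level of rates, that holes in a fixed bounded region are harmless. Theorem 2 uses holes whose length grows with $n$. Its logarithm is unrelated to the one in Birgé (1999), since its designs satisfy $U_1-L_1\ge1$.

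**Remark 2.** Theorem 2 concerns the estimators (2) and the empirical norm. We do not claim that the bound for the rearranged estimator is sharp when $k<s$. The constant $12$ in Proposition 3 is not optimized.

## 5. Proofs

We take $n$ larger than a threshold depending on the fixed parameters. For the upper bounds this loses nothing, since the losses are bounded.

Two classical inequalities are used repeatedly. If $W$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^{-W}\le e^{-\mathbb EW/2}$. Hence

$$\mathbb P(W\le \mathbb EW/2-x)\le e^{-x}.\tag{9}$$

Next, let $Q$ be a polynomial of degree at most $r$, and let $I$ be an interval with centre $x_I$ and length $|I|$. For $z\in\mathbb C$,

$$|Q(z)|\le\sup_I|Q|\ \exp\Big(2r\min\Big\{\frac{|z-x_I|}{|I|},\sqrt{\frac{\operatorname{dist}(z,I)}{|I|}}\Big\}\Big).\tag{10}$$

Indeed, for $I=[-1,1]$, $z=\cos\theta$ and $y=|\operatorname{Im}\theta|$, Bernstein's growth inequality reads $|Q(z)|\le e^{ry}\sup_I|Q|$. Moreover, $y\le\sinh y\le|z|$ and $y^2/2\le\cosh y-1\le\operatorname{dist}(z,I)$.

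### 5.1. Proof of Inequality (3)

Let $S_N$ be the $\mathbb L^2(\mathbb R^+)$-projection of $S$ on $\Sigma_N$. Then $\|S-S_N\|^2\le DN^{-s}$. Also $\|S\|^2\le D+2$, because $|\int S\ell_0|\le\sqrt2$. We have
$$|P_j(z)|\le\sum_i\frac{(j|z|)^i}{i!^2}\le e^{2\sqrt{j|z|}},$$
so the Cauchy-Schwarz inequality gives

$$|S_N(z)|\le C\sqrt N\exp\big(-\operatorname{Re}z+3\sqrt{N|z|}\big).\tag{11}$$

For $x\ge72$, take $N=\lfloor x/72\rfloor$. Then $|S_N(y)|\le C\sqrt Ne^{-y/2}$ for $y\ge x/2$. Since $S$ is nonincreasing,
$$\frac x2S^2(x)\le\int_{x/2}^xS^2\le2DN^{-s}+CNe^{-x/2}\le Cx^{-s}.$$
For $x<72$, use $S\le1$. $\square$

### 5.2. Proof of Proposition 1

On polynomials of degree at most $m$, consider the scalar product
$$\langle p,r\rangle=\frac1n\sum_ip(Z_i)r(Z_i)e^{-2Z_i}.$$
Let $\mathcal W$ be the $m$-dimensional subspace of polynomials vanishing at $-1$. Let $q$ be the constant $1$ minus its projection on $\mathcal W$. Then $q(-1)=1$, $q\perp\mathcal W$ and $\langle q,q\rangle\le2$.

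Thus $q$ is orthogonal to all polynomials of degree less than $m$, for the positive weights $(1+Z_i)e^{-2Z_i}$. It therefore has $m$ simple zeros $\eta_1,\dots,\eta_m\ge0$, and
$$q(z)=\prod_{j=1}^m\frac{\eta_j-z}{1+\eta_j}.$$
Set $t_m(z)=q(z)e^{-z}/\langle q,q\rangle^{1/2}$. Its empirical norm is $1$, and its modulus on $\{|z|\le b\}$ is largest at $-b$.

*First inequality.* Put $\theta_j=1/(1+\eta_j)$. The polynomials $p_j(x)=(1+x)q(x)/(x-\eta_j)$ form a basis of $\mathcal W$, and
$$\frac{p_j(x)}{1+x}-\theta_jp_j(x)=-\theta_jq(x).$$
Consider the operator on $\mathcal W$ which divides by $1+x$ and then projects on $\mathcal W$. Since $q\perp\mathcal W$, its eigenvalues are $\theta_1,\dots,\theta_m$.

Complete an orthonormal basis $e_1,\dots,e_m$ of $\mathcal W$ by $e_0=q/\langle q,q\rangle^{1/2}$. Then
$$V_m\le V_{m+1}=\sum_{j=0}^m\frac1n\sum_i\frac{e_j^2(Z_i)e^{-2Z_i}}{1+Z_i}\le1+\sum_{j=1}^m\theta_j,$$
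because the terms with $j\ge1$ add up to the trace of the operator. For $b\ge1$, it follows that
$$q(-b)=\prod_j\big(1+(b-1)\theta_j\big)\ge\prod_jb^{\theta_j}\ge b^{V_m-1}.$$
As $e^b\ge\sqrt2$, we have $t_m(-b)\ge q(-b)$.

*Second inequality.* Let $\tau=\lambda-1$. Let $P$ be the polynomial of degree less than $m$ interpolating $e^{-\tau x}$ at the $\eta_j$. The Hermite-Genocchi formula for divided differences gives
$$e^{-\tau x}-P(x)=\prod_j(\eta_j-x)\int_{u_j\ge0,\ \sum u_j\le\tau}\exp\Big(-\sum_ju_j\eta_j-\big(\tau-\sum_ju_j\big)x\Big)du.$$
For $x\ge0$, the integrand is at most $e^{b\tau}\exp(-\sum_ju_j(\eta_j+b))$. Integrating this bound over $(\mathbb R^+)^m$ yields
$$|e^{-\tau x}-P(x)|\le e^{b\tau}\,\frac{|q(x)|}{q(-b)}.$$
Multiplying by $e^{-x}$ and taking $\|\cdot\|_n$ gives the bound $e^{\lambda b}/t_m(-b)$. $\square$

### 5.3. Proof of Proposition 2

Truncation and sorting do not increase the Euclidean distance to a nonincreasing $[0,1]$-valued sequence. This proves the first claim.

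For nonincreasing $g,h:\mathbb R^+\to[0,1]$,
$$(g(x)-h(x))_+^2=2\iint_{0<u<u'<1}\mathbb 1\{h(x)<u,\ g(x)>u'\}\,du\,du'.$$
The set of $x$ in braces is an interval. Applying the identity to both $(g,h)$ and $(h,g)$, we obtain
$$\|g-h\|_f^2-2\|g-h\|_n^2\le2\sup_{I\text{ interval}}\big(\|\mathbb 1_I\|_f^2-2\|\mathbb 1_I\|_n^2\big).$$

Treat the $L_i$ and the $U_i$ separately. In each case, cut $\mathbb R^+$ into $n$ intervals of equal probability. Every interval contains a union of consecutive cells, possibly empty, whose probability is smaller by at most $2/n$. There are at most $n^2$ nonempty unions. By (9) and a union bound, the expected supremum is at most $C\log(n)/n$. Take $g=\widetilde S$ and $h=S$. $\square$

### 5.4. Proof of Proposition 3

We work conditionally on $Z$. Set
$$b_m=|S-H_mS|^2,\qquad e_m=|H_m\xi|^2,\qquad r_m=2(S-H_mS)\cdot\xi.$$
Then $\hat m$ minimizes $\Gamma_m=b_m+r_m-e_m+\kappa\widehat T_m$.

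A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $\sqrt{2x}$ with probability at most $e^{-x}$ (Boucheron et al., 2013, Theorem 6.10). Let primes indicate restriction to one half of the coordinates. This inequality, Hoeffding's inequality and (9) give, with probability at least $1-4e^{-x}$,
$$|H_m\xi'|\le\sqrt{T_m'}+\sqrt{2x},\qquad|(S-H_mS)\cdot\xi'|\le\sqrt{b_mx/2},\qquad T_m'\le2\widehat T_m'+2x.$$
Hence, with probability at least $1-16ne^{-x}$, we have for all $m$
$$e_m\le4T_m+16x\le8\widehat T_m+32x,\qquad|r_m|\le b_m/2+4x.$$

Let $\Delta=\max_m\{(b_m+e_m)/2-\Gamma_m\}$. As $\kappa\ge12$, we have $\Delta\le52x$ on this event. Thus $\mathbb E\Delta\le52(1+\log(16n))$. For every $m$,
$$b_{\hat m}+e_{\hat m}\le2\Gamma_m+2\Delta,\qquad\mathbb E\Gamma_m\le b_m+\kappa T_m.$$
The result follows from (4). $\square$

### 5.5. Proof of Theorem 1

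We approximate $S$ on dyadic intervals by sums of exponentials, then join the pieces. Put $I_0=[0,1]$ and $I_j=[2^{j-2},2^j]$ for $j\ge1$. For a polynomial $Q$, let $\Lambda(Q)$ be the sum of the absolute values of its coefficients.

**Lemma 1.** *Let $S\in\mathcal S(s,D)$.*

*(a) If $1\le a\le N$ and $d\ge40\sqrt{Na}$, with $N$ and $d$ integers, there is a polynomial $Q$ of degree at most $d$ such that $|S_N(x)-Q(e^{-x/a})|\le Ce^{-d/20}$ on $[0,a]$.*

*(b) If $d\ge40\cdot2^j$, there is a polynomial $Q$ of degree at most $d$ such that $\Lambda(Q)\le A^d$, with $A\ge1$ an absolute constant, and*
$$\int_{I_j}\big(S(x)-Q(e^{-x/2^j})\big)^2dx\le C\min\{2^{js}d^{-2s},\,2^{-js}d^{-1}\}.$$

*Proof.* (a) On the disc $|w-1|\le0.9$, we have $|\log w|\le\log10$. By (11), the analytic function $S_N(-a\log w)$ is bounded there by $C\sqrt Ne^{7\sqrt{Na}}\le Cde^{d/5}$. For $x\in[0,a]$, we have $|e^{-x/a}-1|\le\frac34\times0.9$. The Taylor polynomial of degree $d$ at $1$ therefore has error at most $Cde^{d/5}(3/4)^d\le Ce^{-d/20}$.

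(b) Let $a=2^j$, and let $Q$ minimize the integral. Part (a), with $N=\lfloor d^2/(1600a)\rfloor\ge a$, gives the first bound. For $j=0$ this implies the second.

For $j\ge1$, the function $w\mapsto S(-a\log w)$ is monotone on $[e^{-1},e^{-1/4}]$ and bounded by $S(a/4)$. Write $w$ as an affine function of $\cos\theta$, $0\le\theta\le\pi$. The $i$-th cosine coefficient of the resulting monotone function is $O(S(a/4)/i)$. Truncating the series bounds the integral by $CaS^2(a/4)/d$. By (3), this is the second bound.

Finally, $Q(e^{-x/a})$ is an orthogonal projection of $S$ in $\mathbb L^2(I_j)$, so $\int_{e^{-1}}^{e^{-1/4}}Q^2(w)dw\le1$. Expanding $Q$ in the Legendre polynomials of this fixed interval gives $\Lambda(Q)\le A^d$. $\square$

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $S\in\mathcal S(s,D)$. Let $(d_j)$ be integers with $d_0\ge40$, $d_j<d_{j+1}\le2d_j$ and $d_j=o(2^j)$. Let $J$ be the largest index with $40\cdot2^J\le d_J$. Then there is a nonrandom function $u$ such that*

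$$\|S-u\|_f^2\le C\sum_{j=0}^J\big(\sup_{I_j}f\big)\min\{2^{js}d_j^{-2s},2^{-js}d_j^{-1}\}+C\int_{2^{J-1}}^\infty S^2f+Ce^{-d_0}.\tag{12}$$

*Moreover, $\operatorname{dist}_n(u,\Sigma_m)\le4e^{-d_0}$ for every $m<2n$ such that*

$$G_m(2^{j+1})\ge C_0d_j\quad\text{for }0\le j\le J.\tag{13}$$

*Proof.* The ratio $d_j/2^j$ is nonincreasing, so Lemma 1(b) applies with $d=d_j$ for each $j\le J$. Let $u_j(x)=Q_j(e^{-x/2^j})$ be the resulting approximation. For an integer $K\ge50$, define
$$\chi_j(x)=\mathbb P\big(\operatorname{Bin}(2Kd_j,e^{-x/2^j})\ge Kd_j\big),\qquad\chi_{-1}=0,\qquad\psi_j=\chi_j-\chi_{j-1}.$$

By Hoeffding's inequality, $\chi_j$ is within $e^{-Kd_j/25}$ of $1$ on $[0,2^{j-1}]$, and within the same distance of $0$ on $[2^j,\infty)$. Thus $|\psi_j|\le1$ everywhere, and $|\psi_j|\le e^{-Kd_j/50}$ outside $I_j$. Since $|u_j|\le A^{d_j}$, we can fix an absolute $K$ such that $|(S-u_j)\psi_j|\le e^{-d_j}$ outside $I_j$.

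Set $u=\sum_{j\le J}u_j\psi_j$. Then $S-u=\sum_{j\le J}(S-u_j)\psi_j+S(1-\chi_J)$, so
$$|S-u|\le\sum_{j\le J}|S-u_j|\mathbb 1_{I_j}+S\,\mathbb 1_{[2^{J-1},\infty)}+Ce^{-d_0}.$$
Each point lies in at most three of the $I_j$, and (12) follows.

Now $u_j\psi_j$ is a polynomial in $w=e^{-x/2^j}$, since $\chi_{j-1}$ is a polynomial in $w^2$. It contains only powers between $Kd_j$ and $5Kd_j$, and $\Lambda(u_j\psi_j)\le2(9^KA)^{d_j}$. Each of these powers is a function $e^{-\lambda x}$ with $1\le\lambda\le5Kd_j/2^j$. Apply (6) with $b=2^{j+1}$. Under (13) with $C_0=1+\log A+13K$,
$$\operatorname{dist}_n(u_j\psi_j,\Sigma_m)\le2(9^KA)^{d_j}e^{10Kd_j-G_m(2^{j+1})}\le2e^{-d_j}.$$
Summing over $j$ ends the proof. $\square$

Let $v\ge4$, and let $m$ be the first index with $V_m\ge v$, or $m=2n$ if there is none. Then $V_m\le v+1$. By Proposition 3 and (5),

$$\mathbb E\|\widehat S_{\hat m}-S\|_n^2\le2\,\mathbb E\operatorname{dist}_n^2(S,\Sigma_m)+C\frac{v+\log n}n.\tag{14}$$

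If $m=2n$, the distance is zero. Otherwise $V_m\ge v$, and (6) gives

$$G_m(2^{j+1})\ge(j+1)v/2\quad\text{for all }j\ge0.\tag{15}$$

Whenever (13) holds, $\operatorname{dist}_n(S,\Sigma_m)\le\|S-u\|_n+4e^{-d_0}$. Moreover, $\mathbb E\|S-u\|_n^2=\|S-u\|_f^2$. It remains to choose $v$ and $(d_j)$ and to evaluate (12). Proposition 2 then gives the bounds for $\widetilde S_{\hat m}$.

Both sequences used below satisfy $d_j\ge(j+1)d_0$. By maximality of $J$,

$$2^J>d_J/80,\qquad\text{and hence}\qquad2^J\ge c\,d_0\log d_0.\tag{16}$$

*Proof of (i).* Take $d_j=(j+1)\lfloor v/(2C_0)\rfloor$, so that (15) implies (13). Put $M=v\log v$. Using (3), (16), the bound on $f$ and $\int f=2$, the integral in (12) is at most $CM^{-\gamma_2}$. Also $\sup_{I_j}f\le C2^{-jk}$.

If $k\ge s$, the sum in (12) is at most $C\sum_jd_j^{-2s}\le Cv^{-2s}$, and $\gamma_2\ge2s$. We conclude by taking $v=n^{1/(2s+1)}$.

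If $k<s$, fix $\delta>0$ with $\delta(s-k)<2s-\gamma$. The terms with $2^j\le v^\delta$ contribute at most $Cv^{\delta(s-k)-2s}\le CM^{-\gamma}$. For the other terms, $d_j\ge cM$, so they contribute at most
$$C\sum_j\min\{2^{j(s-k)}M^{-2s},\,2^{-j(s+k)}M^{-1}\}\le CM^{-\gamma_1}.$$
Indeed, the two geometric sequences cross at $2^j=M^{1-1/(2s)}$. The risk is therefore at most $C\{(v\log v)^{-\gamma}+(v+\log n)/n\}$. The choice $v=(n\log n)^{1/(\gamma+1)}/\log n$ proves (i).

Part (ii) needs a mesh inequality of the type introduced by Ehlich and Zeller (1964).

**Lemma 3.** *Let $f\ge f_0>0$ on a compact interval $I$, and let $r\ge1$ be an integer. Put $\beta=c_0nf_0|I|/r^2$, with $c_0$ a suitable absolute constant. Outside an event of probability at most $2/(e^\beta-1)$, every polynomial $Q$ of degree at most $r$ satisfies*
$$\sup_I|Q|\le2\max_{Z_i\in I}|Q(Z_i)|.$$

*Proof.* Write $x=x_I+\frac12|I|\cos\theta$, and cut $[0,\pi]$ into $7r$ equal arcs. By Bernstein's inequality for trigonometric polynomials, the derivative of $Q$ with respect to $\theta$ is at most $r\sup_I|Q|$ in absolute value. The conclusion thus holds if the image of each arc contains some $Z_i$.

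The $i$-th arc from the nearest end has an image of length at least $c|I|i/r^2$. One of $L_1,U_1$ falls in this image with probability at least $f_0/2$ times its length. The image is therefore empty with probability at most $e^{-\beta i}$. Sum over $i$. $\square$

*Proof of (ii).* Set
$$v=n^{1/(2s+1)},\qquad f_*=\frac{v^2\log n}{n},\qquad R=\inf\{x\ge B:f(x)<f_*\}.$$
Then $R\le B+2/f_*\le n$, $f\ge f_*$ on $[B,R)$, and $f\le Bf_*$ on $(R,\infty)$. Integrating $f(y)\le Bf(x)$ over $x\in[B,y]$ also shows that $f(y)\le C/(1+y)$.

We claim that, outside an event of probability $C/n$, if $m<2n$ then

$$G_m(b)\ge cv\sqrt b\quad\text{for every power of two }b\in[2,R].\tag{17}$$

For $b<8(B+1)$, this follows from (15). For larger $b$, apply Lemma 3 with $I=[B,b/4]$ and $r=\lceil\delta v\sqrt b\rceil$. If $\delta$ is small, then $\beta\ge2\log n$. The conclusion of the lemma then holds for all these $b$ outside an event of probability $C/n$.

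Suppose that $G_m(b)\le r$. By Cauchy's estimates, the Taylor polynomial $Q$ of $t_m$ at $0$, of degree $r$, satisfies $|t_m-Q|\le1$ on $\{|z|\le b/4\}$. Since $|t_m(Z_i)|\le\sqrt n$, we get $\sup_I|Q|\le4\sqrt n$. By (6) and (10),
$$2^{v-1}\le t_m(-2)\le1+4\sqrt n\exp\big(12\,\delta v\sqrt{B+2}\big).$$
This is impossible for $\delta$ small and $n$ large, which proves (17). The exceptional event contributes at most $C/n$ to (14), because $\operatorname{dist}_n^2(S,\Sigma_m)\le2$.

Let $j_1=\lfloor\log_2R\rfloor$ and
$$d_j=\lfloor\delta'v\rfloor\big(j+2^{\lfloor\min(j,j_1)/2\rfloor}\big).$$
This sequence is admissible in Lemma 2. For $\delta'$ small, (13) follows from (15), (17) and the monotonicity of $G_m$. We now bound the terms of (12).

- For $j\le j_1+2$, we have $d_j\ge cv2^{j/2}$ and $\sup_{I_j}f\le C2^{-j}$. These terms add up to at most $Cv^{-2s}$.
- For $j>j_1+2$, we have $I_j\subset(R,\infty)$ and $d_j\ge cv$. These terms add up to at most $Cf_*v^{-s-1/2}\le Cv/n$.
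- If $J\le j_1+2$, then (16) gives $2^J\ge cv^2$, and the integral is at most $Cv^{-2s-2}$ by (3). Otherwise it is at most $Cf_*(v\log v)^{-s}\le Cv/n$.

Since $v^{-2s}=v/n=n^{-2s/(2s+1)}$, the proof is complete. $\square$

### 5.6. Proof of Theorem 2

We first prepare the survival functions used in the examples.

**Lemma 4.** *Let $a\ge1$ and $0<w\le1$. Let $u$ be smooth on $\mathbb R^+$, supported in a subinterval of $[0,4a]$ of length $l$, with $|u^{(i)}|\le C_iw^{-i}$ for all $i\ge0$. Then $|u|_s^2\le Cl(a/w^2)^s$, where $C$ depends only on $s$ and the $C_i$.*

*Proof.* Let $\mathcal Lu=-(xu')'+xu$. Laguerre's differential equation reads $\mathcal L\ell_j=(2j+1)\ell_j$. For each integer $r\ge0$, integration by parts gives
$$\sum_j(2j+1)^{2r}\Big(\int u\ell_j\Big)^2=\|\mathcal L^ru\|^2\le Cl(a/w^2)^{2r}.$$
Apply Hölder's inequality between $r=0$ and $r=\lceil s/2\rceil$. $\square$

Fix a smooth nonincreasing $S_0$, equal to $1-x/4$ on $[0,3]$ and to $0$ on $[4,\infty)$. Fix a smooth nonincreasing $\Theta$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\Theta_{y,w}(x)=\Theta((x-y)/w)$. For $a\ge6$, $y\in[a,3a]$ and $w\le1$, define
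$$S_{y,w}=(1-\alpha)S_0+\alpha\,\Theta_{y,w},\qquad\alpha=a^{-(s+1)/2}.$$

Choose $i_0$ with $2^{i_0}w\in(1/2,1]$, and write
$$\Theta_{y,w}=\Theta_{y,2^{i_0}w}+\sum_{0\le i<i_0}(\Theta_{y,2^iw}-\Theta_{y,2^{i+1}w}).$$
Lemma 4 bounds the seminorm of the first term by $Ca^{(s+1)/2}$, and that of the $i$-th difference by $Ca^{s/2}(2^iw)^{1/2-s}$. Hence, with $C$ depending only on $s$,

$$|S_{y,w}|_s^2\le C(1+w^{1-2s}/a).\tag{18}$$

The next lemma limits the local resolution of a Laguerre fit.

**Lemma 5.** *Let $r$ be an integer, and let $f\ge f_0>0$ on a compact interval $I$ with $1\le|I|\le r$. Outside an event of probability at most $Cr^2/(nf_0|I|)$, every $t\in\Sigma_r$ with $\|t\|_n\le\sqrt2$ has the following properties.*

*(a) $\sup_I|t|\le C\sqrt n$.*

*(b) On any unit interval $I'\subset I$, $t$ is uniformly within $C\sqrt ne^{-h}$ of a polynomial of degree less than $\lceil45h\rceil$, where $h=r/\sqrt{|I|}$. If $I'$ and $I$ have the same centre, this also holds with $h=r/|I|$.*

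*Proof.* Write $t=Pe^{-x}$. Replace $e^{-x}$ by its Taylor polynomial of degree $10r-1$ at the left end of $I$. The relative error on $I$ is at most $e^rr^{10r}/(10r)!\le e^{-r}$. We obtain a polynomial $Q$ of degree at most $11r$ with $|Q-t|\le e^{-r}|t|$ on $I$. As $|t(Z_i)|\le\sqrt{2n}$, Lemma 3 gives $\sup_I|Q|\le C\sqrt n$, and (a) follows.

By (10), $|Q|\le C\sqrt ne^{44h}$ on the disc of radius $2$ about the centre of $I'$. Keep the first $\lceil45h\rceil$ Taylor terms of $Q$ at that centre. The error on $I'$ is at most $C\sqrt ne^{44h}4^{-45h}$. Since $h\le r$, this proves (b). $\square$

The lemma applies to the $\|\cdot\|_n$-projection of any survival function on $\Sigma_m$, $m\le r$, because $\|S\|_n\le\sqrt2$. We now bound the noise term from below.

**Lemma 6.** *Let $6\le a\le n$ and $(\log n)^2\le M\le n$. Suppose that $L_1$ is uniform on $[1,2]$, that almost surely $U_1=L_1+1$ or $U_1\in[a,3a]$, and that $S=S_{y,w}$. Then $|H_M\xi|^2\ge cM/\log n$ with probability tending to one, uniformly under these conditions.*

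*Proof.* Let $d=\lfloor M/(100\log n)\rfloor$ and $l=\lfloor M/2\rfloor$. Consider the functions
$$t(x)=P(x)\Big(1-\frac{x}{3a}\Big)^le^{-x},\qquad\deg P<d,$$
which belong to $\Sigma_M$. Split the vector of values of $t$ as $t'+t''$, where $t'$ keeps the coordinates with $Z_i\le3$.

With probability at least $1-d^2/n^2$, the points $L_1,\dots,L_d$ are at mutual distances at least $n^{-2}$. Lagrange interpolation then gives $\sup_{[a,3a]}|P|\le n^{5d}\max_i|P(L_i)|$. The factor multiplying $P$ is at least $e^{-2}(5/6)^l$ on $[1,2]$, and at most $(2/3)^l$ on $[a,3a]$. Therefore
$$|t''|\le e^2\sqrt n\,n^{5d}(4/5)^l|t'|\le C\sqrt ne^{-M/20}|t'|\le|t'|/n.$$
Let $\Pi$ be the projector on the $d$-dimensional space of the vectors $t'$. Choosing $t$ with $t'=\Pi\xi$ and using $|H_M\xi|\,|t|\ge t\cdot\xi$, we get
$$|H_M\xi|\ge(|\Pi\xi|-1)/2.$$

Given $Z$, the events $\{X_i\le L_i\}$, $\{L_i<X_i\le L_i+1\}$ and $\{X_i>L_i+1\}$ each have probability at least $1/8$. It follows that

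$$\operatorname{Cov}\big((\xi_i)_{i:\,Z_i\le3}\mid Z\big)\succeq\tfrac1{64}\,\mathrm{Id}.\tag{19}$$

So $|\Pi\xi|^2$ has conditional mean at least $d/64$. It is a quadratic form in independent, bounded, centred blocks of size at most two. Its conditional variance is thus at most $C\sum_{i,j}\Pi_{ij}^2=Cd$. Chebyshev's inequality concludes, since $d\to\infty$. $\square$

We also need a dimension count. Let $g_1,\dots,g_N$ be nonzero orthogonal vectors in a Hilbert space, and let $E$ be a subspace with $\dim E\le N/4$. The squared norms of the projections of the normalized $g_i$ on $E$ add up to at most $\dim E$. Hence

$$\operatorname{dist}^2(g_i,E)\ge\|g_i\|^2/2\quad\text{for at least }N/2\text{ indices }i.\tag{20}$$

We can now prove the theorem. Let $M=\lfloor(n\log n)^{1/(\gamma+1)}\rfloor$. Then $M^2=o(n)$ and
$$M^{-\gamma}\asymp\frac{M}{n\log n}\asymp\rho_n(s,k).$$
In (4), the first term is nonincreasing in $m$ and the second is nondecreasing. Therefore
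$$\min_m\|\widehat S_m-S\|_n^2\ge\min\Big\{\operatorname{dist}_n^2(S,\Sigma_M),\ \frac1n|H_M\xi|^2\Big\}.$$
It suffices to find a design in $\mathcal G(k,B)$ and a function $S\in\mathcal S(s,D)$, both as in Lemma 6, such that

$$\mathbb P\big(\operatorname{dist}_n^2(S,\Sigma_M)\ge cM^{-\gamma}\big)\ge1/5.\tag{21}$$

In both cases below, $L_1$ is uniform on $[1,2]$.

*Case 1: $\gamma_1<\gamma_2$ (a late, steep drop).* Here $k<1$, since $\gamma_1-\gamma_2=(s-k)/(2s)>0$ when $1\le k<s$. Let
$$a=M^{1-1/(2s)},\qquad I=[a,3a],\qquad I'=[2a-\tfrac12,2a+\tfrac12].$$
Let $U_1$ be uniform on $I'$ with probability $a^{-k}/2$, and uniform on $I$ otherwise. Then $1/(4a)\le f\le a^{-k}$ on $I$, and the design belongs to $\mathcal G(k,B)$.

Apply Lemma 5 with $r=M$ and $h=M/(2a)$. Its exceptional probability tends to zero. Let $E$ be the space of polynomials of degree less than $\lceil45h\rceil$. Put $N=4\lceil45h\rceil$ and $w=1/(3N)\asymp a/M$.

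Cut $I'$ into $N$ equal intervals, with left ends $y_1,\dots,y_N$. Since $w^{1-2s}\asymp a$, inequality (18) shows that the $2N$ functions $S_{y_i,w}$ and $S_{y_i+2w,w}$ lie in $\mathcal S(s,D_0(s))$.

The difference $g_i=S_{y_i+2w,w}-S_{y_i,w}$ is supported in the $i$-th interval, and equals $\alpha$ on its middle third. The expected number of inspections in that third is at least $na^{-k}w/2\ge cn/M$. By (9), with probability tending to one,
$$\|g_i\|_n^2\ge\alpha^2a^{-k}w/8\ge c\,a^{-s-k}/M=cM^{-\gamma_1}\quad\text{for all }i.$$

Apply (20) with the seminorm $\|\cdot\,\mathbb 1_{I'}\|_n$. By the triangle inequality, at least a quarter of the $2N$ survival functions are at distance at least $cM^{-\gamma_1/2}$ from $E$. By Lemma 5(b), their projections on $\Sigma_M$ are within $C\sqrt ne^{-h}$ of $E$. This is negligible, since $h$ grows like a power of $n$. Averaging over the $2N$ functions shows that one of them satisfies (21).

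*Case 2: $\gamma_2\le\gamma_1$ (a late plateau).* Let $a=6M$ and $p=a^{1-\max(k,1)}$. Let $U_1$ be uniform on $[a,3a]$ with probability $p$, and equal to $L_1+1$ otherwise. This design belongs to $\mathcal G(k,B)$. Take $S=S_{3a,1}$, which lies in $\mathcal S(s,D_0(s))$ and equals $\alpha$ on $[a,3a]$.

We have $np\asymp M^{s+2}/\log n$, so $a^2/(np)\to0$. Apply Lemma 5(a) with $I=[a,2a]$ and $r=a$. With probability tending to one, the projection $t=Pe^{-x}$ of $S$ on $\Sigma_M$ satisfies $\sup_I|P|\le C\sqrt ne^{2a}$. Since $\deg P<M$, inequality (10) gives
$$|t|\le C\sqrt n\,e^{2M-a/2}=C\sqrt ne^{-M}\le\alpha/2\quad\text{on }[5a/2,3a].$$
By (9), this last interval contains at least $np/16$ inspections with probability tending to one. Then $\operatorname{dist}_n^2(S,\Sigma_M)\ge\alpha^2p/64\ge cM^{-\gamma_2}$, which proves (21). $\square$

### 5.7. Proofs of Propositions 4, 5 and 6

Fix a smooth $\phi$ supported in $[0,1]$ and equal to $1$ on $[1/3,2/3]$. For $x_0\in\{0,1\}$ and $\omega\in\{-1,1\}^N$, set
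$$\phi_i(x)=\phi\big(N(x-x_0)-i+1\big),\qquad S_\omega=S_0+\frac{N^{-s}}{4\sup|\phi'|}\sum_{i=1}^N\omega_i\phi_i.$$
These functions are nonincreasing because $s\ge1$. They belong to $\mathcal S(s,D_0(s))$ by Lemma 4.

Consider an $\mathbb L^2$ seminorm in which each $\phi_i$ has squared norm at least $c/N$, and a space $E$ with $\dim E\le N/4$. Averaging over signs and using (20),

$$2^{-N}\sum_\omega\operatorname{dist}^2(S_\omega,E)\ge cN^{-2s}\sum_i\operatorname{dist}^2(\phi_i,E)\ge c'N^{-2s}.\tag{22}$$

Suppose that $f$ is bounded away from zero on $[x_0,x_0+1]$. Then the condition on the $\phi_i$ holds for $\|\cdot\|_f$. If $N\le\sqrt n$, inequality (9) shows that it holds for $\|\cdot\|_n$ with probability tending to one.

*Proof of Proposition 4.* The upper bound is that of BBC; it also follows from (4) and (5). For the lower bound, let $M=\lfloor\delta n^{1/(s+1)}\rfloor$ with $\delta$ small, and let $L_1$ be uniform on $[1,2]$.

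If $m\ge M$, take $U_1=L_1+1$ and $S=S_0$. The argument giving (19) applies to all coordinates. The risk is thus at least $m/(64n)\ge cn^{-s/(s+1)}$.

If $m<M$, take $U_1$ uniform on $[2,M+1]$. Apply Lemma 5 with $I=[1,M+1]$, $I'=[1,2]$, $r=M$ and $h=\sqrt M$. Its exceptional probability is at most $C\delta^2\le1/4$. Let $E$ be the space of polynomials of degree less than $\lceil45h\rceil$. Use (22) with $x_0=1$, $N=4\lceil45h\rceil$ and the seminorm $\|\cdot\,\mathbb 1_{I'}\|_n$. With probability at least $1/2$,
$$2^{-N}\sum_\omega\operatorname{dist}_n^2(S_\omega,\Sigma_M)\ge cN^{-2s}-Cne^{-2h}\ge c'M^{-s}.$$
By (4), the risk at some $S_\omega$ is at least $cn^{-s/(s+1)}$. $\square$

*Proof of Proposition 5.* By Proposition 2, it suffices to prove the upper bound for $\|\cdot\|_n$ and the lower bound for $\|\cdot\|_f$.

For the upper bound, let $N$ be a power of two of order $n^{2/(2s+1)}$. Partition $[0,N)$ into the block $[0,1)$, indexed by $j=0$, and the blocks $[2^{j-1},2^j)$. On block $j$, fit by least squares a polynomial in $e^{-x/2^j}$ of degree at most $\lceil40\sqrt{N2^j}\rceil$. Use the value zero on $[N,\infty)$.

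By Lemma 1(a), (3) and $f\le B$, the expected squared bias is at most $CN^{-s}$. The projector is block diagonal, so the argument of (5) bounds the variance by
$$\frac Cn\sum_j2^{-j}\sqrt{N2^j}\le C\frac{\sqrt N}n.$$
Both terms are $O(n^{-2s/(2s+1)})$.

For the lower bound, let $L_1$ be uniform on $[1,2]$ and $U_1=L_1+3$. This design belongs to all the classes considered. Take $x_0=1$ and $N=\lceil n^{1/(2s+1)}\rceil$. Then $S_\omega(U_1)=0$ and $S_\omega(L_1)\in[1/2,3/4]$.

If two sign vectors differ in one coordinate, the Kullback-Leibler divergence between the laws of the samples is at most $CnN^{-2s-1}\le C$. Each differing coordinate contributes at least $cN^{-2s-1}$ to the squared distance, on disjoint supports. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the lower bound $cN^{-2s}$. $\square$

*Proof of Proposition 6.* Suppose that $U_1\le x_1$ almost surely. The function $t(x)=x^{m-1}e^{-x}$ satisfies
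$$\frac{(2m-2)!}{2^{2m-1}}=\|t\|^2\le\|\widehat\Psi_m^{-1}\|_{\rm op}\|t\|_n^2\le2x_1^{2m-2}\|\widehat\Psi_m^{-1}\|_{\rm op}.$$
By Stirling's formula, $\check m\le m_*:=\lceil C\log n/\log\log n\rceil$. Thus $\widehat S_{\check m}$ always belongs to the fixed space $\Sigma_{m_*}$. Apply (22) with $x_0=0$, $E=\Sigma_{m_*}$ and $N=4m_*$, in either norm. $\square$
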